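# The Communication Cost of Decentralized Product Sampling for Offline Edge Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized offline optimization can be reduced to sampling from a product of $n$ locally trained diffusion models. Let $d$ be the dimension and $\rho$ the ratio of design radius to noise deviation. The existing decentralized guarantee requires communication exponential in $n\rho^2$. We propose sensitivity-weighted product resampling (SW-PR), in which each node broadcasts a single packet of $O(n\,e^{(1-1/n)\rho^2}\log(2/\delta))$ synthetic points. All nodes return the same sample. Its total variation error is at most $\delta$ plus $2(\rho+1)$ times the summed score error. In high dimension, the exponent $(1-1/n)\rho^2$ is optimal among one-shot protocols for every $n$, and interaction can at most halve it. For all $d$ and $\rho$, the optimal traffic is $(1+\rho^2/d)^{\Theta(d)}$, up to polynomial factors. We also prove that $n^{(1/2-o(1))\rho^2}$ score evaluations can be necessary, so no sampler that communicates at every evaluation can match our traffic. The results concern communication, and we do not bound local computation.

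## I. Introduction

We study *decentralized product sampling*, in which networked nodes each hold a diffusion model and must draw a common sample from the product of their models. Shi, Zhu, Chi, and Long [1] use this problem to formulate decentralized offline optimization, with applications to beamforming, offloading, and wind-farm control. Their performance measure is the traffic needed to reach a given sampling accuracy.

Their main result [1, Theorem 1] analyzes a Langevin corrector with score tracking for non-log-concave targets. With step size $\eta$ and summed score error $\varepsilon_\Sigma$, its Wasserstein bound has a floor of order $\eta^{1/4}+\varepsilon_\Sigma^{1/2}$. The larger cost lies in the constants. Multiplying $n$ factors can multiply energy barriers by $n$, and the corrector can then need $e^{\Omega(n\rho^2)}$ steps (Proposition 1). A sharper discretization analysis cannot remove this cost.

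We show that it belongs to the algorithm and can be avoided by a different protocol. Our contributions are as follows:

- We design a one-shot sampler whose traffic per link is nearly quadratic in $n$ and polylogarithmic in the inverse accuracy. Its total variation error is linear in the score error, with the dimension-free coefficient $2(\rho+1)$.
- We prove communication lower bounds for arbitrary protocols. They determine the exponent up to a constant factor in every dimension, and exactly for one-shot protocols in high dimension.
- We separate communication from score evaluation. For large $n$, every method whose traffic is proportional to its number of score evaluations is exponentially more expensive than ours in the worst case.

## II. Related Work

### A. Diffusion models and products of distributions

A single diffusion model with bounded data can be sampled in a number of steps polynomial in $\rho$ and $\log(1/\delta)$ [2], [3]. Xun and Price [4] give query lower bounds for a single model with inexact scores. For products, Feynman–Kac correctors [5] simulate weighted particles and combine all scores at each step. Neiswanger et al. [6] multiply kernel density estimates built from local samples, which is the closest precedent for our communication pattern.

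Our sampler uses known Monte Carlo components. Selection from a Cartesian product of candidate lists appears in embedded hidden Markov models [7] and underlies product-form estimators [8]. Our minorization argument with two fixed particles follows Andrieu, Lee, and Vihola [9]. Sensitivity sampling is due to Langberg and Schulman [10], and the total sensitivity used here is a Shtarkov sum [11]. We contribute a sharp bound on this sum and show that it controls all $n$ lists simultaneously.

### B. Decentralized and nonconvex sampling

Gradient-tracking Langevin sampling over time-varying networks is analyzed in [12] under strong convexity, and in [1] without it. The present target has log-Sobolev constant at most $6(4\rho^2+1/n)e^{4n\rho^2}$ by [13, Corollary 1]. The high-accuracy methods of [3] therefore apply, but their guarantee remains exponential in $n\rho^2$.

Without isoperimetry, He and Zhang [14] obtain query complexity $(LM/(d\delta))^{\Theta(d)}$ for smoothness $L$ and second moment $M$. Here $L$ grows linearly in $n$, so both $n$ and $1/\delta$ are raised to a power of order $d$. Our query lower bound adapts their idea of hiding a bump on a plateau.

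## III. System Model and Problem Formulation

### A. Local factors and the target

There are $n\ge2$ nodes. Node $i$ has a probability measure $q_i$ on $\mathbb R^d$. In offline optimization, $q_i\propto p_ie^{\beta f_i}$ for a behavior density $p_i$ and a utility $f_i$.

Fix a level $t$ with signal scale $\alpha_t>0$ and noise deviation $\sigma_t>0$. Throughout, $G$ denotes an independent standard Gaussian vector. Let $q_{i,t}$ be the density of $\alpha_tZ_i+\sigma_tG$ with $Z_i\sim q_i$. As in [1], the target is
$$\pi_t\propto\prod_{i=1}^n q_{i,t}.$$
Node $i$ knows only a learned approximation $\widehat s_i(\cdot,t)$ of $\nabla\log q_{i,t}$.

### B. Communication model

Nodes send messages over time-varying undirected graphs and share a random seed. We count transmitted bits and do not charge for local computation. A protocol is *one-shot* if each node originates one message, computed from its own model and randomness, and all other transmissions only relay these messages.

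## IV. A Latent View of the Problem

Suppose every $q_i$ is supported in the ball $B(0,R)$. We set
$$\rho=\alpha_tR/\sigma_t,\qquad \theta=1-1/n,\qquad \mathbb B=B(0,\rho).$$
From now on, lengths are measured in units of $\sigma_t$. Wasserstein bounds in the original units follow by multiplying by $\sigma_t$.

Let $\nu_i$ be the law of $\alpha_tZ_i/\sigma_t$. For a probability measure $\nu$ on $\mathbb B$, define
$$\varphi_\nu(x)=\log\int e^{\langle x,z\rangle-\|z\|^2/2}\,\nu(dz),\qquad m_\nu=\nabla\varphi_\nu .$$
The *denoiser* $m_\nu(x)$ is the posterior mean of $Z\sim\nu$ given $Z+G=x$. The learned denoiser is $\widehat m_i(x)=x+\sigma_t\widehat s_i(\sigma_tx,t)$.

For $\mathbf z=(z_1,\dots,z_n)\in\mathbb B^n$ with average $\bar z$, and finite positive measures $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ on $\mathbb B$, define
$$k(\mathbf z)=\exp\Big(-\frac1{2n}\sum_{i<j}\|z_i-z_j\|^2\Big),\qquad \mathcal Z(\boldsymbol\lambda)=\int k\,d\lambda_1\cdots d\lambda_n .$$
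The *latent law* is $P_{\boldsymbol\nu}=k\cdot(\nu_1\otimes\dots\otimes\nu_n)/\mathcal Z(\boldsymbol\nu)$. Let $\Pi(\boldsymbol\nu)$ be the law with density proportional to $\exp(-n\|x\|^2/2+\sum_i\varphi_{\nu_i}(x))$, so that $\pi_t=\Pi(\boldsymbol\nu)$. The identity
$$\sum_i\|x-z_i\|^2=n\|x-\bar z\|^2+\frac1n\sum_{i<j}\|z_i-z_j\|^2$$
gives the representation
$$\Pi(\boldsymbol\nu)=\operatorname{Law}\big(\bar z+G/\sqrt n\big),\qquad \mathbf z\sim P_{\boldsymbol\nu},\tag{1}$$
which is also used in [1, Appendix F].

Every such product thus belongs to the class $\mathcal M$ of mixtures of $\mathcal N(v,I_d/n)$ with $v\in\mathbb B$. Accordingly, we measure scalar and vector fields by
$$\|F\|_*=\sup_{v\in\mathbb B}\mathbb E\big\|F(v+G/\sqrt n)\big\|.$$

## V. Sensitivity-Weighted Product Resampling

Algorithm 1 summarizes SW-PR. For an accuracy $\delta\in(0,1)$, it uses
$$T=\lceil\log_2(2/\delta)\rceil,\qquad \tau=\frac{\delta}{4n(\rho+1)},\qquad \kappa=\frac{\tau}{1+4\rho^2+2\rho\sqrt d}.$$

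### A. Local projection

A learned denoiser need not be the denoiser of any distribution, so each node first replaces it by one that is. Fix a public $\kappa$-net of $\mathbb B$, contained in $\mathbb B$, with at most $(1+2\rho/\kappa)^d$ points. Node $i$ chooses a probability measure $\widetilde\nu_i$ on the net with
$$\|m_{\widetilde\nu_i}-\widehat m_i\|_*\le\inf_\nu\|m_\nu-\widehat m_i\|_*+\tau,\tag{2}$$
where the infimum is over probability measures on the net.

### B. Sensitivity sampling

As a function of $z_i$ alone, $k(\mathbf z)$ is proportional to
$$\ell(u,z_i)=e^{\langle u,z_i\rangle-\theta\|z_i\|^2/2},\qquad u=\frac1n\sum_{j\ne i}z_j,\quad\|u\|\le\theta\rho.$$
Node $i$ does not know $u$, so it prepares for every possible value. For $z\in\operatorname{supp}\widetilde\nu_i$, let $g_i(z)$ be the smallest integer power of two such that
$$g_i(z)\ge\max_{\|u\|\le\theta\rho}\frac{\ell(u,z)}{\int\ell(u,\cdot)\,d\widetilde\nu_i}.\tag{3}$$
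The total sensitivity, the proposal law, and the list length are
$$\Gamma_i=\int g_i\,d\widetilde\nu_i\ge1,\qquad \chi_i=g_i\widetilde\nu_i/\Gamma_i,\qquad M_i=\lceil4n\Gamma_i\rceil .$$

### C. Product resampling

Given lists $(z_{i,1},\dots,z_{i,M_i})$ for $i\le n$, a *sweep* selects an index vector $a=(a_1,\dots,a_n)$ with probability proportional to
$$\frac{k(\mathbf z_a)}{\prod_ig_i(z_{i,a_i})},\qquad \mathbf z_a=(z_{1,a_1},\dots,z_{n,a_n}).\tag{4}$$

**Algorithm 1: SW-PR at node $i$**

1. Compute $\widetilde\nu_i$ by (2) and $g_i$ by (3).
2. Draw $1+T(M_i-1)$ independent points from $\chi_i$, independently of the other nodes. Put them and their values of $g_i$ in one packet.
3. Forward each known packet once to each neighbor, until all nodes hold all packets.
4. Let $\mathbf z^0$ consist of the first point of each packet.
5. For $s=1,\dots,T$, form list $j$ from $z_j^{s-1}$ followed by the next $M_j-1$ unused points of packet $j$. Select $\mathbf z^s$ by (4), using the shared seed.
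6. Output $X=\bar z^{\,T}+G/\sqrt n$, with $G$ drawn from the shared seed.

The fresh points do not depend on the current state, which is why one broadcast serves all $T$ sweeps.

## VI. Theoretical Results

### A. Assumptions

**Assumption 1 (Joint connectivity).** The union of the graphs over any $B$ consecutive rounds is connected.

**Assumption 2 (Bounded designs).** Each $q_i$ is supported in $B(0,R)$ for a known $R>0$.

**Assumption 3 (Score error).** Each $\widehat m_i$ is measurable and satisfies $\|\widehat m_i-m_{\nu_i}\|_*\le\varepsilon_i$. We write $\varepsilon_\Sigma=\sum_i\varepsilon_i$.

Assumption 1 follows from the mixing assumption of [1], because a disconnected window has a block-diagonal mixing product. We need no Lipschitz or architectural condition on the learned scores.

The score error in [1] is measured along that algorithm's own iterates, so Assumption 3 is a different hypothesis. Both follow from a uniform score error $\epsilon_i$, which gives $\varepsilon_i=\sigma_t\epsilon_i$. A denoiser error bound in $L^2(\pi_t)$ also implies Assumption 3, at the price of a factor $e^{2n\rho^2}$. This follows from Cauchy–Schwarz, since (1) and convexity give $\int\mathcal N(v,I_d/n)^2/\pi_t\le e^{4n\rho^2}$ for $v\in\mathbb B$.

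### B. Convergence and offline optimality

We define
$$\Lambda=\min\Big\{e^{(1-1/n)\rho^2},\ \big(e+2e\rho/\sqrt d\big)^d\Big\},\qquad \Delta=\min\{1,\ \delta+2(\rho+1)\varepsilon_\Sigma\}.$$

**Theorem 1 (Accuracy and traffic).** Under Assumptions 1–3, Algorithm 1 has the following properties.

1. All nodes return the same $X$, and
$$\operatorname{TV}(\operatorname{Law}X,\pi_t)\le\Delta,\qquad W_2(\operatorname{Law}X,\pi_t)\le2\sqrt\Delta\,\Big(\rho+\sqrt{\log(e/\Delta)}\Big).$$
2. Each packet contains at most $9n\Lambda T$ weighted points, and communication ends within $(n-1)B$ rounds. The number of bits on each link is
$$O\Big(n^2d\,\Lambda\,\log\frac2\delta\,\log\frac{nd(1+\rho)}\delta\Big)$$
with a universal constant. Moreover, $\Lambda\le(1+\rho^2/d)^{2d}$.

*Proof.* See Appendix B.

*Remark 1 (Comparison).* Relative to [1, Theorem 1], the exponent of the traffic no longer grows with $n$, and the dependence on accuracy is polylogarithmic. The nodes agree exactly, and the score error has no exponential prefactor. In fixed dimension the traffic is polynomial in $\rho$. The theorem applies directly at the terminal noise level, without a schedule or a warm start.

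*Remark 2 (Scope).* The saving is paid for by local work. The fit (2) is a global optimization problem, and direct evaluation of (4) involves $\prod_iM_i$ terms. Packets contain synthetic points rather than records or model parameters, but we claim no formal privacy guarantee.

We next convert sampling accuracy into utility. Let $S=\sum_if_i$, $p_\cap\propto\prod_ip_i$, and $q_\beta\propto p_\cap e^{\beta S}$. Let $S^\star$ be the maximum of $S$ on the common support $\mathcal X_\cap$.

**Corollary 1 (Offline value).** Express $X$ and $\pi_t$ in the original units. If $\gamma>0$ and $p_\cap\{S>S^\star-\gamma/2\}>0$, then
$$\mathbb P\{X\notin\mathcal X_\cap\text{ or }S(X)\le S^\star-\gamma\}\le\frac{e^{-\beta\gamma/2}}{p_\cap\{S>S^\star-\gamma/2\}}+\Delta+\operatorname{TV}(\pi_t,q_\beta).$$

*Proof.* Restricting the normalizer of $q_\beta$ to $\{S>S^\star-\gamma/2\}$ bounds the probability of this event under $q_\beta$ by the first term. Theorem 1 and the triangle inequality add the other two. ∎

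For bounded densities with a positive product integral, the last term vanishes as $\alpha_t\to1$ and $\sigma_t\to0$ [1, Appendix E]. The corollary needs neither a Lipschitz utility nor a projection onto $\mathcal X_\cap$.

### C. Communication cost

For fixed $(n,d,\rho)$, call a protocol *accurate* if every node's output is within total variation $1/4$ of $\pi_t$ for all factors supported in $\mathbb B$. In the next theorem, nodes may know their own factors exactly.

**Theorem 2 (Communication lower bounds).** There are universal constants $c,C>0$ such that every accurate protocol satisfies the following worst-case bounds.

1. For all $n\ge2$, $d$, and $\rho$, each cut of the network carries at least $c\,n^{-4}(1+\rho^2/d)^{d/8}-C$ bits.
2. If $\rho\ge1$ and $d\ge8\rho^6$, each cut carries at least $c\,n^{-4}e^{(1-1/n)\rho^2/2}-C$ bits.
3. If $\rho\ge1$, $d\ge8\rho^6$, and the protocol is one-shot, each node's message has at least $c\,n^{-8}e^{(1-1/n)\rho^2}-C$ bits.

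*Proof.* See Appendix C.

*Remark 3 (Optimality).* Up to factors polynomial in $n$, $d$, and $\log(2+\rho)$, Theorems 1 and 2 place the optimal traffic between $(1+\rho^2/d)^{d/8}$ and $(1+\rho^2/d)^{2d}$. In high dimension, Algorithm 1 attains the optimal one-shot message length up to the same factors.

We now compare with samplers that exchange scores. An *evaluation* returns one node's learned approximation of $\mathbb E[Z\mid Z+\sqrt h\,G=x]$, where $Z\sim\nu_i$. The point $x$ and the variance $h\ge1$ may be chosen adaptively. This covers the target level and every noisier level.

**Theorem 3 (Score evaluations).** Let $\rho^2\ge n$. For large $n$, there is a family of instances in a dimension $d\le\rho^2$ with the following properties. At every level, the learned denoisers are Lipschitz, bounded by $\rho$, and uniformly within $(n\rho)^{-3}$ of the exact ones. Any sampler that accesses the instance only through evaluations, and has total variation error at most $1/2$ throughout the family, makes at least
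$$n^{(1/2-o(1))\rho^2}$$
evaluations in the worst case. Here $o(1)\to0$ as $n\to\infty$, uniformly in $\rho^2\ge n$.

*Proof.* See Appendix D.

*Remark 4 (Separation).* On these instances, SW-PR has error $\delta+o(1)$ and, for fixed $\delta$, traffic $e^{\rho^2}\operatorname{poly}(\rho)$. A method that communicates whenever it evaluates scores is more expensive by a factor $n^{(1/2-o(1))\rho^2}$. This applies to tracked Langevin, annealed, and particle methods alike.

For the corrector of [1], the cost can be larger still.

**Proposition 1 (Cost of Langevin correction).** Let $d=1$, $\rho\ge4$, and $\nu_i=(\delta_\rho+\delta_{-\rho})/2$, with exact scores. Start the corrector of [1] with all states at $\rho$ and all trackers equal to the local scores. If $0<n\eta/\sigma_t^2\le1$, its $W_2$ error is at least $\rho/4$ during the first $e^{n\rho^2/64}/4$ steps. The Poincaré constant of $\pi_t$ is at least $(\rho^2/4)(e^{n\rho^2/40}-1)$.

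*Proof.* See Appendix E.

## VII. Conclusion

One broadcast of sensitivity-weighted points suffices to sample from a product of learned diffusion models, with traffic polynomial in the number of nodes. Our lower bounds identify the optimal exponent up to a constant factor, and exactly for one-shot protocols in high dimension. We have not determined the exact exponent for interactive protocols, nor how little local computation suffices at this level of traffic.

## Appendix A: Analytical Preliminaries

### A. Total sensitivity

**Lemma 1.** For every node, $\Gamma_i\le2\Lambda$.

*Proof.* On the finite support of $\widetilde\nu_i$, set
$$w(z)=\widetilde\nu_i(z)e^{-\theta\|z\|^2/2},\qquad \psi(u)=\log\sum_zw(z)e^{\langle u,z\rangle}.$$
Let $u(z)$ attain the maximum in (3), and put $\omega(z)=w(z)e^{\langle u(z),z\rangle-\psi(u(z))}$. Rounding up to a power of two gives $\Gamma_i\le2\sum_z\omega(z)$.

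Take a nonempty subset $A$ of the support. Let $\Omega_A=\sum_{z\in A}\omega(z)$, and let $Z$ have law $p=\omega/\Omega_A$ on $A$. For every $u$, restricting the sum in $\psi$ to $A$ and applying Jensen's inequality gives
$$\psi(u)\ge\langle u,\mathbb EZ\rangle+\mathbb E\log\frac{w(Z)}{p(Z)}.$$
For every $z\in A$, the definition of $p$ gives
$$\log\Omega_A=\log\frac{w(z)}{p(z)}+\langle u(z),z\rangle-\psi(u(z)).$$
We substitute the inequality at $u=u(z)$ and average over $z\sim p$. The logarithmic terms cancel, leaving
$$\log\Omega_A\le\mathbb E\big\langle u(Z)-\mathbb Eu(Z),\,Z-\mathbb EZ\big\rangle.\tag{5}$$

By Cauchy–Schwarz, the right side is at most $\theta\rho^2$. Taking $A$ to be the whole support gives the first term of $\Lambda$.

For the second term, cover $B(0,2\rho)$ by at most $(1+2\rho/\sqrt d)^d$ balls of radius $2\sqrt d$. Partition the support according to the first ball containing $z+u(z)$. Since $\langle a,b\rangle\le\|a+b\|^2/4$, the right side of (5) is at most one quarter of the variance of $Z+u(Z)$. On each part this is at most $d$, so $\Omega_A\le e^d$. Summing over the parts completes the proof. ∎

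### B. Stability of products

**Lemma 2.** If probability measures satisfy $\mu'\propto e^f\mu$, then $\operatorname{TV}(\mu,\mu')\le\max\{\mathbb E_\mu|f|,\mathbb E_{\mu'}|f|\}$.

*Proof.* If $\mathbb E_\mu e^f\le1$, then $d\mu'/d\mu\ge e^f\ge1-|f|$. Hence $\operatorname{TV}(\mu,\mu')=\mathbb E_\mu[1-d\mu'/d\mu]_+\le\mathbb E_\mu|f|$. Otherwise $\mathbb E_{\mu'}e^{-f}<1$, and we exchange the two measures. ∎

**Lemma 3.** For probability measures $\nu_i,\nu_i'$ on $\mathbb B$,
$$\operatorname{TV}\big(\Pi(\boldsymbol\nu),\Pi(\boldsymbol\nu')\big)\le(\rho+1)\sum_i\|m_{\nu_i}-m_{\nu_i'}\|_* .$$

*Proof.* Let $f=\sum_i(\varphi_{\nu_i'}-\varphi_{\nu_i})-c_0$, with $c_0$ chosen so that $\mathbb Ef(G/\sqrt n)=0$. Both products belong to $\mathcal M$, so Lemma 2 bounds their distance by $\|f\|_*$.

To bound $\|f\|_*$, we use the Maurey–Pisier rotation [15], which is also used in [3]. For $v\in\mathbb B$ and an independent copy $G'$ of $G$, set
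$$x_r=v\sin r+(G\sin r+G'\cos r)/\sqrt n,\qquad0\le r\le\pi/2.$$
Then $x_r\sim\mathcal N(v\sin r,I_d/n)$, and its derivative $\dot x_r\sim\mathcal N(v\cos r,I_d/n)$ is independent of $x_r$. The endpoints $x_0$ and $x_{\pi/2}$ are independent, and $\mathbb Ef(x_0)=0$. Therefore
$$\mathbb E|f(x_{\pi/2})|\le\mathbb E|f(x_{\pi/2})-f(x_0)|\le\|\nabla f\|_*\int_0^{\pi/2}\Big(\rho\cos r+\sqrt{\tfrac2{\pi n}}\Big)dr\le(\rho+1)\|\nabla f\|_*,$$
where the last step uses $n\ge2$. Finally, $\nabla f=\sum_i(m_{\nu_i'}-m_{\nu_i})$. ∎

### C. From total variation to transport

**Lemma 4.** If $\mu,\mu'\in\mathcal M$ and $\operatorname{TV}(\mu,\mu')\le\Delta\le1$, then $W_2(\mu,\mu')\le2\sqrt\Delta\,(\rho+\sqrt{\log(e/\Delta)})$.

*Proof.* Let $\xi=\operatorname{TV}(\mu,\mu')$, which we may assume is positive. Write $\mu-\mu'=\xi(\mu_+-\mu_-)$ with probability measures $\mu_+\le\mu/\xi$ and $\mu_-\le\mu'/\xi$.

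Represent $\mu$ as the law of $V+G/\sqrt n$ with $V\in\mathbb B$. Reweight the joint law of $(V,G)$ by $(d\mu_+/d\mu)(V+G/\sqrt n)$. The new law of $G$ has density at most $1/\xi$ with respect to $\mathcal N(0,I_d)$.

Talagrand's inequality [16] states that $W_2^2(\cdot,\mathcal N(0,I_d))\le2\operatorname{KL}(\cdot\,\|\,\mathcal N(0,I_d))$. It gives
$$W_2\big(\mu_+,\mathcal N(0,I_d/n)\big)\le\rho+\sqrt{2\log(1/\xi)/n}\le\rho+\sqrt{\log(e/\xi)}.$$
The same bound holds for $\mu_-$. Leaving the common mass in place yields
$$W_2(\mu,\mu')\le\sqrt\xi\,W_2(\mu_+,\mu_-)\le2\sqrt\xi\,\big(\rho+\sqrt{\log(e/\xi)}\big).$$
The last expression is increasing on $(0,1]$. ∎

## Appendix B: Proof of Theorem 1

We write $P=P_{\widetilde{\boldsymbol\nu}}$, and $K$ for the transition kernel from $\mathbf z^{s-1}$ to $\mathbf z^s$. Each sweep uses fresh points, so $(\mathbf z^s)$ is a Markov chain on the finite set $\prod_i\operatorname{supp}\widetilde\nu_i$.

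**Step 1: Projection error.** Let $\nu_i'$ be obtained by rounding $\nu_i$ to the net. Rounding changes $\langle x,z\rangle-\|z\|^2/2$ by at most $\kappa(\|x\|+\rho)$. By Lemma 2, it changes the posterior law of the unrounded point by at most this amount in total variation. Hence
$$\|m_{\nu_i'}(x)-m_{\nu_i}(x)\|\le\kappa+2\rho\kappa(\|x\|+\rho).$$
Since $\mathbb E\|v+G/\sqrt n\|\le\rho+\sqrt d$, we obtain $\|m_{\nu_i'}-m_{\nu_i}\|_*\le\tau$.

The infimum in (2) is therefore at most $\varepsilon_i+\tau$, and $\|m_{\widetilde\nu_i}-m_{\nu_i}\|_*\le2\varepsilon_i+2\tau$. Lemma 3 gives
$$\operatorname{TV}\big(\Pi(\widetilde{\boldsymbol\nu}),\pi_t\big)\le2(\rho+1)\varepsilon_\Sigma+\delta/2.\tag{6}$$

**Step 2: Replacing one factor.** Fix $z\in\operatorname{supp}\widetilde\nu_i$. For all values of the other coordinates $\mathbf z_{-i}\in\mathbb B^{n-1}$, inequality (3) gives
$$\frac{k(z,\mathbf z_{-i})}{g_i(z)}\le\int k(z',\mathbf z_{-i})\,\widetilde\nu_i(dz').$$
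Integrating over $\mathbf z_{-i}$, we obtain
$$\mathcal Z\big(\delta_z/g_i(z),\boldsymbol\lambda_{-i}\big)\le\mathcal Z(\widetilde\nu_i,\boldsymbol\lambda_{-i})\tag{7}$$
for *arbitrary* positive measures $\boldsymbol\lambda_{-i}$ on $\mathbb B$. This uniformity will let us treat the nodes one at a time.

**Step 3: Invariance.** On lists $L=(z_{i,b})$ and index vectors $a$, define
$$Q(L,a)=\Big(\prod_{i,b}\chi_i(z_{i,b})\Big)\frac{k(\mathbf z_a)}{\mathcal Z(\widetilde{\boldsymbol\nu})}\prod_i\frac{\Gamma_i}{M_i\,g_i(z_{i,a_i})}.$$
Because $\chi_i\Gamma_i/g_i=\widetilde\nu_i$, this is the probability law in which $a$ is uniform, $\mathbf z_a\sim P$, and the remaining entries are independent draws from the $\chi_i$. The conditional law of $a$ given $L$ is (4).

Resampling $a$ by (4) therefore preserves $Q$, and the newly selected tuple again has law $P$. Rule (4) is symmetric under permutations within each list, so the retained points may be placed first. Thus $PK=P$.

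**Step 4: Minorization.** Associate with list $i$ the measure
$$\lambda_i=\frac{\Gamma_i}{M_i}\sum_{b=1}^{M_i}\frac{\delta_{z_{i,b}}}{g_i(z_{i,b})}.$$
The probability of selecting $a$ is then
$$\frac{k(\mathbf z_a)}{\mathcal Z(\boldsymbol\lambda)}\prod_i\frac{\Gamma_i}{M_i\,g_i(z_{i,a_i})}.$$

Fix states $\mathbf z$ and $\mathbf z'$. Let $\mathbb E'$ denote expectation when list $i$ begins with $z_i,z_i'$ and its other entries are independent draws from $\chi_i$. We keep only the $\prod_i(M_i-1)$ index vectors with every $a_i\ge2$. Symmetry and Jensen's inequality give
$$K(\mathbf z,\mathbf z')\ge P(\mathbf z')\,\mathbb E'\Big[\frac{\mathcal Z(\widetilde{\boldsymbol\nu})}{\mathcal Z(\boldsymbol\lambda)}\Big]\prod_i\Big(1-\frac1{M_i}\Big)\ge P(\mathbf z')\,\frac{\mathcal Z(\widetilde{\boldsymbol\nu})}{\mathbb E'\mathcal Z(\boldsymbol\lambda)}\prod_i\Big(1-\frac1{M_i}\Big).$$

The lists are independent and $\mathcal Z$ is multilinear. Hence $\mathbb E'\mathcal Z(\boldsymbol\lambda)=\mathcal Z(\bar{\boldsymbol\lambda})$, where
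$$\bar\lambda_i=\Big(1-\frac2{M_i}\Big)\widetilde\nu_i+\frac{\Gamma_i}{M_i}\Big(\frac{\delta_{z_i}}{g_i(z_i)}+\frac{\delta_{z_i'}}{g_i(z_i')}\Big).$$
Applying (7) successively in coordinates $1,\dots,n$ yields
$$\mathcal Z(\bar{\boldsymbol\lambda})\le\mathcal Z(\widetilde{\boldsymbol\nu})\prod_i\Big(1+\frac{2\Gamma_i-2}{M_i}\Big).$$
Since $\Gamma_i\ge1$ and $M_i\ge4n\Gamma_i$, we conclude that
$$\frac{K(\mathbf z,\mathbf z')}{P(\mathbf z')}\ge\prod_i\frac{M_i-1}{M_i+2\Gamma_i-2}\ge1-\sum_i\frac{2\Gamma_i}{M_i}\ge\frac12 .$$

**Step 5: Sampling error.** By Steps 3 and 4, $K=\frac12P+\frac12K'$ for a Markov kernel $K'$ that preserves $P$. Therefore $\operatorname{TV}(\operatorname{Law}\mathbf z^T,P)\le2^{-T}\le\delta/2$.

Combining this with (1) and (6) proves the total variation bound. The law of $X$ belongs to $\mathcal M$, so Lemma 4 gives the $W_2$ bound. All nodes use the same packets and seed, so their outputs coincide.

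**Step 6: Traffic.** Lemma 1 gives $M_i\le8n\Lambda+1\le9n\Lambda$, and a packet has at most $TM_i$ points. A net point takes $\lceil d\log_2(1+2\rho/\kappa)\rceil$ bits. The ratio in (3) lies in $[e^{-5\rho^2/2},e^{5\rho^2/2}]$, so the integer $\log_2g_i(z)$ takes $O(\log(2+\rho))$ bits.

By Assumption 1, each packet reaches a new node in every window of $B$ rounds, until all nodes have it. It crosses each link at most once in each direction. This proves the round and bit counts.

Finally, put $x=\rho^2/d$. We have $e^x\le(1+x)^2$ for $0\le x\le5/2$, and $e(1+2\sqrt x)\le(1+x)^2$ for $x\ge5/2$. Hence $\Lambda\le(1+x)^{2d}$. ∎

## Appendix C: Proof of Theorem 2

We use two standard lower bounds for public-coin protocols with error at most $1/3$.

- *Disjointness* [17]. Deciding whether Alice's and Bob's subsets of $\{1,\dots,M\}$ intersect requires $\Omega(M)$ bits.
- *Index* [18]. If Alice holds $M$ bits and Bob must recover the one at a position known only to him, a single message from Alice requires $\Omega(M)$ bits.

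**Step 1: Separated points.** A *$b$-code* is a subset of $\mathbb B$ whose pairwise squared distances are at least $2b$.

For part 1, let $x=\rho^2/d$ and $b=(d/2)\log(1+x)$. Balls of radius $\sqrt{2b}$ around a maximal $b$-code cover $\mathbb B$. Comparing volumes and using $\log(1+x)\le x/\sqrt{1+x}$, its size is at least
$$\Big(\frac{\rho^2}{2b}\Big)^{d/2}=\Big(\frac x{\log(1+x)}\Big)^{d/2}\ge(1+x)^{d/4}=e^{b/2}.$$

For parts 2 and 3, let $b=\rho^2-1$. Draw $\lceil2e^{\rho^2}\rceil$ independent uniform points from $\{\pm\rho/\sqrt d\}^d$. By Hoeffding's inequality, a given pair has inner product above $1$ with probability at most $e^{-d/(2\rho^4)}\le e^{-4\rho^2}$. There are fewer than $e^{4\rho^2}$ pairs, so some realization is a $b$-code.

In either case, set $N=e^{\theta b/2}/(5n^4)$. It suffices to prove a bound $cN-C$ for cuts and $cN^2-C$ for one-shot messages. We may assume $N\ge1$, which implies $e^{b/8}\ge n$.

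**Step 2: Weight of nonconstant tuples.** A constant tuple of codewords has $k=1$. A nonconstant tuple partitions the nodes into $r\ge2$ blocks of equal codewords. If the block sizes are $n_1,\dots,n_r$, then there are $\frac12\sum_jn_j(n-n_j)$ unequal pairs, so
$$k(\mathbf z)\le\prod_{j=1}^re^{-bn_j(n-n_j)/(2n)}.$$
The sum of these bounds over all partitions into $r$ blocks is at most $y^r$, where
$$y=\sum_{m=1}^{n-1}\binom nme^{-bm(n-m)/(2n)}.$$

We have $m(n-m)=(n-1)+(m-1)(n-m-1)$, and $n-m-1\ge n/4$ whenever $2\le m\le n/2$. Using the symmetry $m\leftrightarrow n-m$,
$$y\le2n\,e^{-\theta b/2}\sum_{m\ge1}\frac{(ne^{-b/8})^{m-1}}{m!}\le4n\,e^{-\theta b/2}\le\frac1{10N}.\tag{8}$$

If the latent tuple is constant and equal to $z$, the sample is $z+G/\sqrt n$. It is closer to a given other codeword with probability at most
$$e^{-nb/4}\le e^{-b/2}\le\frac1{80N}.\tag{9}$$

**Step 3: Arbitrary protocols.** Let $M=\lfloor N\rfloor$, and identify $\{1,\dots,M\}$ with $M$ codewords. Alice and Bob simulate the two sides of the cut. Each gives all of their nodes the uniform law on their own set. Empty sets are detected beforehand with two bits.

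Suppose the sets intersect. Then the constant tuples have total $k$-weight at least $1$. By (8), the nonconstant tuples have total weight at most $\sum_{r\ge2}(My)^r\le1/90$. By (1), (9), and accuracy, the codeword nearest to the output of one of Alice's nodes lies in the intersection with probability at least
$$1-\tfrac1{90}-\tfrac1{80}-\tfrac14>\tfrac23 .$$

The players check membership of this codeword with $\log_2M+O(1)$ further bits, so they never err on disjoint sets. The disjointness bound proves parts 1 and 2, using $\theta\ge1/2$ for part 1.

**Step 4: One-shot protocols.** Let $M=\lfloor N^2\rfloor$, and label $2M$ codewords as $z_{j,0},z_{j,1}$ for $j\le M$. Alice holds bits $(\zeta_j)$ and simulates the chosen node, with the uniform law on $\{z_{j,\zeta_j}:j\le M\}$. Bob holds $j$ and simulates all other nodes, each with the uniform law on $\{z_{j,0},z_{j,1}\}$. Alice's message lets him compute their outputs.

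The only constant tuple equals $z_{j,\zeta_j}$. In a nonconstant tuple, the block containing Alice's node has at most $M$ possible values, and every other block has at most two. These tuples therefore have total weight at most
$$M\sum_{r\ge2}(2y)^r\le5My^2\le\tfrac1{20}.$$
Bob picks the nearer of his two codewords and recovers $\zeta_j$ with probability at least $1-\frac1{20}-\frac1{80}-\frac14>\frac23$. The index bound proves part 3. ∎

## Appendix D: Proof of Theorem 3

**Step 1: The instances.** Set
$$\varepsilon=(n\rho)^{-3},\qquad r=\rho/\sqrt{\log n},\qquad d=\lfloor\rho^2-r^2-7\rho\rfloor,$$
$$H=2+\frac{\rho^2\log(en)}{2n},\qquad H'=H+\log(4\rho/\varepsilon).$$
Uniformly in $\rho^2\ge n$, we have $d=(1-o(1))\rho^2$ and $H'=O(\rho^2\log n/n)$. For large $n$, it follows that $d\ge4$, $2H'\le d$, and $8H\le r^2$.

For $z\in B(0,r)$, give every node the factor proportional to $\mathrm{Leb}|_{\mathbb B}+e^H(2\pi)^{d/2}\delta_z$. Let $b_h$ and $a_{z,h}$ be the convolutions of these two terms with $\mathcal N(0,hI_d)$. In particular,
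$$b_1(x)=\mathbb P(x+G\in\mathbb B),\qquad a_{z,1}(x)=e^{H-\|x-z\|^2/2}.$$

Let $m_h^0$ be the denoiser of the uniform law on $\mathbb B$, and put $p=a_{z,h}/(a_{z,h}+b_h)$. The exact denoiser is $m_h^0+p\,(z-m_h^0)$. We define the learned denoiser as
$$m_h^0+[\,p-\varepsilon/(2\rho)\,]_+\,(z-m_h^0).$$
It takes values in $\mathbb B$ and has error at most $\varepsilon$. It is Lipschitz because $m_h^0$ is bounded and Lipschitz, and $\nabla p=p(1-p)(z-m_h^0)/h$ is bounded.

**Step 2: The target concentrates near $z$.** The target is proportional to $(a_{z,1}+b_1)^n$, whose integral is at least $e^{nH}(2\pi/n)^{d/2}$.

Outside $B(z,r/2)$, both $a_{z,1}$ and $b_1$ are at most one, so $(a_{z,1}+b_1)^n\le2^{n-1}(a_{z,1}+b_1)$ there. Each of the two functions has integral at most $e^{\rho^2/2}(2\pi)^{d/2}$. Consequently,
$$\pi_t\big(B(z,r/2)^c\big)\le2^n(en)^{\rho^2/2}e^{-nH}=(2/e^2)^n<0.08.\tag{10}$$

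**Step 3: An evaluation rarely depends on $z$.** Fix $x$, and let $y$ be its projection onto $B(0,r)$. By Chebyshev's inequality, the symmetric set
$$A=\{g:\|g\|^2\le d+\sqrt{8d},\ |\langle y,g\rangle|\le2r\}$$
has Gaussian measure at least $1/2$. Also $y+A\subset\mathbb B$, since $r^2+4r+d+\sqrt{8d}\le\rho^2$. The symmetry of $A$ gives
$$b_1(x)\ge e^{-\|x-y\|^2/2}\,\mathbb E\big[\mathbf 1_A(G)\cosh\langle x-y,G\rangle\big]\ge\tfrac12e^{-\|x-y\|^2/2}.$$
Projection onto a convex set gives $\|x-z\|^2\ge\|x-y\|^2+\|y-z\|^2$. Thus $a_{z,1}(x)/b_1(x)\le2e^{H-\|y-z\|^2/2}$.

For $z$ uniform on $B(0,r)$ and any $s\ge1$, it follows that
$$\mathbb E_z\Big(\frac{a_{z,1}(x)}{b_1(x)}\Big)^s\le\frac{(2e^H)^s(2\pi/s)^{d/2}}{\operatorname{vol}B(0,r)}.$$
For $h>1$, the ratio $a_{z,h}(x)/b_h(x)$ is an average of $a_{z,1}/b_1$ under a probability measure that does not depend on $z$. By Jensen's inequality, it satisfies the same moment bound.

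We apply Markov's inequality with $s=d/(2H')$. Using $p\le a_{z,h}/b_h$ and $\operatorname{vol}B(0,r)\ge(2\pi r^2/d)^{d/2}$, we obtain for every fixed $(x,h)$
$$\mathbb P_z\{p>\varepsilon/(2\rho)\}\le\xi:=(2eH'/r^2)^{d/2}.\tag{11}$$

**Step 4: Adaptive samplers.** Consider a sampler making at most $1/(4\xi)$ evaluations, and run it with the answers $m_h^0$. Its queries and output are then independent of $z$. By (11), this run coincides with the actual run except with probability $1/4$. Its output lies in $B(z,r/2)$ with probability at most $2^{-d}\le1/16$.

Hence, for some $z$, the actual output lies in $B(z,r/2)$ with probability at most $5/16$. By (10), its total variation error exceeds $1/2$. Finally, for a universal $c>0$,
$$\frac1{4\xi}\ge\frac14\Big(\frac{cn}{\log^2n}\Big)^{d/2}=n^{(1/2-o(1))\rho^2}.\qquad∎$$

## Appendix E: Proof of Proposition 1

Identical factors and shared noise keep all states equal. With $\lambda=n\eta/\sigma_t^2$, the corrector reduces to
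$$x_{j+1}=(1-\lambda)x_j+\lambda\rho\tanh(\rho x_j)+\sqrt{2\lambda/n}\,G_j,\qquad x_0=\rho.$$
As long as the previous iterates are at least $\rho/2$, their hyperbolic tangent terms are at least $3/4$. Unrolling then gives $x_j\ge3\rho/4+N_j$, where $N_j$ is a centered Gaussian of variance at most $2/n$.

Since $\mathbb P(N_j<-\rho/4)\le e^{-n\rho^2/64}$, a union bound shows that $x_j\ge\rho/2$ throughout the stated range with probability at least $3/4$. The target puts mass $1/2$ on $(-\infty,0]$. Every coupling therefore moves mass at least $1/4$ over distance at least $\rho/2$, and $W_2\ge\rho/4$.

The target is proportional to $(e^{-x^2/2}\cosh\rho x)^n$. This function is at most $e^{3n\rho^2/8}$ on $I=[-\rho/2,\rho/2]$, and its integral is at least $2^{-n}e^{n\rho^2/2}\sqrt{2\pi/n}$. For $\rho\ge4$ and $n\ge2$, this gives
$$\pi_t(I)\le\rho\sqrt n\,2^ne^{-n\rho^2/8}\le e^{-n\rho^2/40}.$$
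The projection onto $I$ has variance at least $(\rho^2/4)(1-\pi_t(I))$ and Dirichlet energy $\pi_t(I)$. Their ratio gives the bound on the Poincaré constant. ∎
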